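\documentclass[12pt]{iopart}
\eqnobysec
\usepackage{iopams}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}{\par\noindent\textit{Proof.}\ }{\hfill$\square$\par\medskip}
\newcommand{\hf}{{\textstyle\frac{1}{2}}}

\begin{document}

\title[Control of coupled quantum spinning particles]{Exchange-only controllability for arbitrary spins and the optimal cost of controlling large spins with unequal magnetic moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The quantum version of the optimal control problem for coupled spinning particles is studied on a connected network. The controls are a uniform magnetic field and one Heisenberg coupling for each edge, and the cost is their integrated square.

It will be shown that, whatever the spins, the couplings alone generate the special unitary group of every total-spin multiplicity space, independently in the different spaces, with exactly one family of exceptions. On the open chain with spins $(\hf,j,\hf,j')$, a sector of total spin $J>0$ with $j(j+1)+J(J+1)=j'(j'+1)$ carries only the symplectic group $Sp(2)$. In all cases, any two states with the same total spin and the same projection of it can be joined.

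If the magnetic moments are not all equal, every gate can be reached. For a fixed network of this kind, with large spins of comparable size and couplings scaled to have a classical limit, the worst-case optimal cost in time $T$ will be shown to be $d^{2+o(1)}/T$ for state transfers and $d^{4+o(1)}/T$ for gates, where $d$ is the dimension of the Hilbert space.
\end{abstract}

\maketitle

\section{Introduction}

This paper deals with two questions about a network of quantum spins driven by a uniform magnetic field and by tunable exchange couplings: which operations can be performed, and at what cost.

The classical problem was posed by Delgado-T\'ellez, Ibort, Rodr\'iguez de la Pe\~na and Salmoni \cite{DIRS} as a way of gaining insight into the quantum one. For two particles with equal magnetic moments they found integrable extremal equations, but also that the system is not controllable, because the angle between the spins is conserved. Their model allows spins of any length and has no entangled states. They pointed to chains, and to the quantum rule for composing systems, as the next steps.

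For spin $\hf$ the reachable sets are well understood. Kempe, Bacon, Lidar and Whaley \cite{KBLW} proved that exchange generates the special unitary group of each total-spin sector independently, which is the basis of exchange-only quantum computation \cite{DiV}. Marin \cite{Marin} determined the whole Lie algebra generated by transpositions; see \cite{MLH,BSS} for recent developments. Networks of spins $\hf$ with different magnetic moments were treated by Albertini and D'Alessandro \cite{AD}. For higher spins the Heisenberg coupling is no longer an affine function of a transposition, and we know of no corresponding classification.

Regarding cost, there are estimates of the control time of single-input systems \cite{AC,CM}, and a counting bound of Lloyd and Montangero \cite{LM} for controls of limited bandwidth. In the present problem the controls may oscillate arbitrarily fast, and the Hamiltonians grow with the spin.

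Our first result (Theorem~\ref{th:exchange}) determines the Lie algebra generated by exchange for all spins and all connected graphs. The spin $\hf$ theorem survives, except for an infinite Diophantine family of four-site chains, such as $(\hf,2,\hf,3)$. Our second result (Theorem~\ref{th:cost}) gives the exact growth exponents of the worst-case optimal cost for the functional of \cite{DIRS}. It applies to a fixed connected network whose moments are not all equal and whose spins are large and comparable, and it includes the case of two particles.

The problem is set up in Sect.~\ref{sec:model}. Exchange-only control is the subject of Sect.~\ref{sec:equal}, where we treat three particles, the exceptional chain and general networks in turn. The optimal cost is found in Sect.~\ref{sec:cost}.

\section{The quantum description of coupled spinning particles}\label{sec:model}

Let $\Gamma$ be a connected simple graph with vertices $1,\ldots,N$, $N\geq2$. The vertex $a$ carries a spin $j_a\in\{\hf,1,\frac32,\ldots\}$ and a magnetic moment $\mu_a\in\mathbb R$. With $V_j$ the spin $j$ representation of $SU(2)$, put
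$$
\mathcal H=V_{j_1}\otimes\cdots\otimes V_{j_N},\qquad d=\dim\mathcal H,\qquad k=\min_a j_a .
$$
The spin operators satisfy $[S_a^1,S_a^2]=iS_a^3$ cyclically and $\mathbf S_a^2=c(j_a)$, where $c(x)=x(x+1)$. Writing $\Omega_{ab}=\mathbf S_a\cdot\mathbf S_b$, the control equation is
\begin{equation}\label{eq:control}
\dot U=i\Big(\sum_a\mu_a\,\mathbf B(t)\cdot\mathbf S_a+\frac1k\sum_{ab\in\Gamma}\kappa_{ab}(t)\,\Omega_{ab}\Big)U,\qquad U(0)=1 .
\end{equation}
The controls are real and unrestricted, and the objective functional is
\begin{equation}\label{eq:functional}
\mathcal J=\frac12\int_0^T\Big(|\mathbf B|^2+\sum_{ab\in\Gamma}\kappa_{ab}^2\Big)\,dt .
\end{equation}
The factor $1/k$ makes the Heisenberg equations of $\mathbf s_a=\mathbf S_a/k$ read
$$
\dot{\mathbf s}_a=\mu_a\,\mathbf s_a\wedge\mathbf B+\sum_b\kappa_{ab}\,\mathbf s_a\wedge\mathbf s_b ,
$$
which for $N=2$ are the state equations of \cite{DIRS}. States and gates are taken up to a global phase.

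There is no drift, so the reachable propagators form the connected Lie group generated by the control Hamiltonians \cite{DAl}. We call $\ell=\int(|\mathbf B|^2+\sum\kappa_{ab}^2)^{1/2}dt$ the \emph{length} of a control. Then $\mathcal J\geq\ell^2/2T$, with equality after reparametrizing at constant speed.

Decompose $\mathcal H$ by total spin:
$$
\mathcal H=\bigoplus_J W_J\otimes V_J .
$$
The nonzero multiplicity spaces $W_J$ will be called \emph{sectors}. The couplings act only on the factors $W_J$. If all moments are equal, the field acts only on the factors $V_J$, so the control of the sectors rests on exchange alone. For $N=2$ all sectors have dimension one, which is the quantum form of the obstruction found in \cite{DIRS}.

\section{Controllability of spinning particles by exchange alone}\label{sec:equal}

Let $\mathfrak g\subset\bigoplus_J\mathfrak{gl}(W_J)$ be the complex Lie algebra generated by $1$ and the $\Omega_{ab}$, $ab\in\Gamma$. It is closed under adjoints, hence it is the sum of its centre and the semisimple algebra $\mathfrak s=[\mathfrak g,\mathfrak g]$. Since $\mathfrak g$ is spanned by $\mathfrak s$ and the generators, it suffices to find $\mathfrak s$. Its image on $W_J$ is denoted $\mathfrak s_J$.

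Suppose that all sectors are irreducible and all nonzero $\mathfrak s_J$ are simple. Then each nonzero $\mathfrak s_J$ is the image of one simple ideal of $\mathfrak s$. Thus $\mathfrak s=\bigoplus\mathfrak s_J$, unless two sectors are \emph{linked}, that is, correspond to the same ideal. If two sectors with $\mathfrak s_J=\mathfrak{sl}(W_J)$ are linked, the traceless parts of the two restrictions of every element of $\mathfrak g$ are related by a fixed map
\begin{equation}\label{eq:link}
X\mapsto AXA^{-1}\qquad\mbox{or}\qquad X\mapsto-AX^{t}A^{-1} .
\end{equation}
The second form is needed only in dimension at least three.

\subsection{Multiplicities and spectra}

A \emph{string} is a set $\{x,x+1,\ldots,y\}$ of nonnegative numbers. Write $p*q=\{|p-q|,\ldots,p+q\}$, so that $K\in p*q$ if and only if $p\in K*q$.

By the Clebsch--Gordan rule, the total spins in a tensor product of irreducible representations form a string. Its largest element has multiplicity one. If its smallest element is at least $1$, it equals the largest spin minus the sum of the others, and also has multiplicity one.

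\begin{lemma}\label{lem:mult}
(a) Let $P$ be the string of a tensor product and $Z$ a string meeting $P$. If all elements of $Z\cap P$ have multiplicity at least two, then $Z\subset P$.

(b) Take $n\geq2$ positive spins, call one of them $q$, and let $P$ be the string of the others. If the total spins $K-1$ and $K$ both occur, then both lie in $p*q$ for some $p\in P$, and one of them has multiplicity at least $n-1$.
\end{lemma}

\begin{proof}
(a) Otherwise $Z$ contains an end of $P$ and the next number beyond it, and that end has multiplicity one.

(b) The strings $(K-1)*q$ and $K*q$ share the element $K-1+q$, and both meet $P$. Hence the three strings have a common element $p$. This settles $n=2$.

If $n\geq3$, then $P$ contains $p+1$ or $p-1$. In the first case note that $p+1\in K*q$. In the second case $p\geq1$. The lower ends $|K-1-q|$ and $|K-q|$ either differ by one or both equal $\hf$, so $p-1$ lies in one of the two strings. In either case $K-1$ or $K$ arises from two consecutive elements of $P$. By induction its multiplicity is at least $(n-2)+1$.
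\end{proof}

The eigenvalues of $\Omega_{ab}$ on $W_J$ are
\begin{equation}\label{eq:spec}
\hf\big(c(K)-c(j_a)-c(j_b)\big),\qquad K\in j_a*j_b ,
\end{equation}
each with the multiplicity of $K$ in the product of $V_J$ with the remaining $N-2$ spins. The values of $K$ that are present form a string, and the gap between the eigenvalues labelled $K-1$ and $K$ equals $K$. In particular, \emph{the gaps increase strictly}.

\subsection{Three coupled particles}

For spins $p,q,r$ on the chain $1$--$2$--$3$, the sector $W_J$ has the orthonormal basis $|K\rangle$, $K\in(p*q)\cap(J*r)$, where $K$ is the spin of the first two particles. In this basis $\Omega_{12}$ is diagonal with simple spectrum, and $\Omega_{23}$ is real, symmetric and tridiagonal. The standard recoupling formulas \cite{Ed} give
\begin{eqnarray}
\fl\langle K|\Omega_{23}|K\rangle=\frac{[c(K)+c(q)-c(p)]\,[c(J)-c(K)-c(r)]}{4c(K)},\label{eq:diag}\\
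\fl\langle K-1|\Omega_{23}|K\rangle^2=\frac{[K^2-(p-q)^2][(p+q+1)^2-K^2][K^2-(J-r)^2][(J+r+1)^2-K^2]}{16K^2(4K^2-1)} .\nonumber
\end{eqnarray}
For $K=0$ the diagonal entry is zero. All the entries adjacent to the diagonal are nonzero.

\begin{lemma}\label{lem:three}
For a chain of three particles, $\mathfrak s=\bigoplus_J\mathfrak{sl}(W_J)$. For every connected graph, different sectors are inequivalent $\mathfrak g$-modules.
\end{lemma}

\begin{proof}
The matrix units $|K\rangle\langle K-1|$ and $|K-1\rangle\langle K|$ are eigenvectors of $\mathrm{ad}\,\Omega_{12}$ with the distinct nonzero eigenvalues $\pm K$. Polynomials in $\mathrm{ad}\,\Omega_{12}$ therefore extract each of them from $\Omega_{23}$, and $\mathfrak s_J=\mathfrak{sl}(W_J)$.

Suppose that $W_J$ and $W_{J'}$ are equivalent and $J\neq J'$. They have the same labels $K$ and the same entries (\ref{eq:diag}). The label $K=0$ would force $J=r=J'$, so $c(K)+c(q)-c(p)=0$ for every label. Hence the sector has dimension one, with $\Omega_{23}=0$ and $\Omega_{12}=-c(q)\neq0$. Interchanging particles $1$ and $3$ gives $\Omega_{12}=0$, a contradiction.

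Now suppose that two sectors are linked. In dimension at least three, the increasing gaps of $\Omega_{12}$ exclude the second map in (\ref{eq:link}). Under the first map each coupling has the same gaps, hence the same spectrum, in both sectors. The sectors are then equivalent, which is impossible.

Since the sectors of three particles are irreducible and inequivalent, the associative algebra generated by $1,\Omega_{12},\Omega_{23}$ is $\bigoplus\mathrm{End}\,W_J$. It thus contains $\Omega_{13}$. On a connected graph it follows that every $\Omega_{ab}$, and hence $(\sum\mathbf S_a)^2$, is a polynomial in the edge couplings. This operator distinguishes the sectors.
\end{proof}

\subsection{An exceptional chain of four particles}\label{sec:exc}

Consider the chain $1$--$2$--$3$--$4$ with spins $(\hf,j,\hf,j')$. Its sectors have dimension at most four. For an edge joining spins $\hf$ and $x$, put $R_{ab}=(4\Omega_{ab}+1)/(2x+1)$, an operator with eigenvalues $\pm1$.

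Let $p$ and $K$ be the spins of the first two and the first three particles. A sector of dimension four has the basis $v_1,\ldots,v_4$ labelled by
$$
(p,K)=(j+\hf,j+1),\quad(j+\hf,j),\quad(j-\hf,j),\quad(j-\hf,j-1).
$$
In it $R_{12}=\mathrm{diag}(1,1,-1,-1)$, while $R_{23}=1\oplus\rho\oplus(-1)$ with $\rho$ a traceless $2\times2$ matrix, and
$$
R_{34}=\left(\begin{array}{cc}x&y\\y&-x\end{array}\right)\oplus\left(\begin{array}{cc}x'&y'\\y'&-x'\end{array}\right),
$$
with $x^2+y^2=x'^2+y'^2=1$ and $yy'\neq0$. Put $Y=c(J)-c(j')$. By (\ref{eq:diag}), the diagonal entries of $4\Omega_{34}$ at $v_1$ and $v_4$ are $Y/(j+1)-j-2$ and $-Y/j+j-1$. The second expression is also valid for $j=1$, where $Y=0$. Therefore
\begin{equation}\label{eq:xx}
(2j'+1)(x-x')=\frac{c(j')-c(j)-c(J)}{c(j)} .
\end{equation}
If $x=x'$, then $y^2=y'^2$. Define an alternating form by $\beta(v_1,v_4)=y$ and $\beta(v_2,v_3)=-y'$, the other pairs being orthogonal. Direct substitution shows that $R_{12},R_{23},R_{34}$ all satisfy $\beta(Ru,v)+\beta(u,Rv)=0$. Hence $\mathfrak s_J\subset\mathfrak{sp}(W_J,\beta)$.

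We call a sector \emph{exceptional} if $\Gamma$ is a four-site open chain whose spins, read from one of its ends, are $(\hf,j,\hf,j')$, and
\begin{equation}\label{eq:exc}
J>0,\qquad J+j+j'\in\mathbb Z,\qquad c(j)+c(J)=c(j') .
\end{equation}
For instance, each integer $J\geq2$ gives a solution with $j'=c(J)/2$ and $j=j'-1$.

Conditions (\ref{eq:exc}) imply $j'>\max(j,J)$. They also imply $j'\leq j+J-1$, because $c(j+J)>c(j)+c(J)$. Thus $j,J>1$, a chain has at most one exceptional sector, and
$$
\{j-1,j,j+1\}\subset J*j',\qquad\{J-1,J,J+1\}\subset j*j' .
$$
By the first inclusion an exceptional sector has dimension four. By the second, and since $V_{1/2}\otimes V_{1/2}=V_0\oplus V_1$, \emph{both of its neighbours $W_{J\pm1}$ have dimension at least three}.

\subsection{Controllability of arbitrary networks}

\begin{theorem}\label{th:exchange}
For every connected graph and all positive spins, $\mathfrak s=\bigoplus_J\mathfrak s_J$. Here $\mathfrak s_J=\mathfrak{sp}(W_J,\beta)$ if the sector is exceptional, and $\mathfrak s_J=\mathfrak{sl}(W_J)$ otherwise.

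Consequently, exchange alone reaches every element of $\prod_JSU(W_J)$, except that for an exceptional sector the factor $SU(4)$ must be replaced by $Sp(2)$.
\end{theorem}

We shall use a theorem of Cartan \cite{GQS}: an irreducible complex Lie subalgebra of $\mathfrak{gl}(W)$ that contains an element of rank one has derived algebra $\mathfrak{sl}(W)$ or $\mathfrak{sp}(W,\beta)$, for some symplectic form $\beta$. In the second case the spectrum of every element, counted with multiplicities, is symmetric about a point.

\medskip

\begin{proof}
It suffices to treat trees. Indeed, a connected graph on four vertices that is not a chain either contains a spanning star or is a cycle. If the cycle has a spanning chain $(\hf,j,\hf,j')$ with an exceptional sector, then its spanning chain $(\hf,j',\hf,j)$ has none, since $j'>j>1$.

The case $N=2$ is trivial and $N=3$ is Lemma~\ref{lem:three}. Let $N\geq4$, and let vertex $N$ be a leaf attached to $N-1$. Primes on $W$ and $\mathfrak g$ refer to the tree with this leaf removed, for which we assume the theorem. Put $q=j_{N-1}$, $r=j_N$ and $\Omega=\Omega_{N-1,N}$. As a $\mathfrak g'$-module,
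$$
W_J=\bigoplus_{K\in I_J}W'_K,\qquad I_J=\{K\in J*r:\ W'_K\neq0\},
$$
and $I_J$ is a string. We call the summands \emph{blocks}. The operator $\Omega$ preserves the spin $p$ and the multiplicity label of the first $N-2$ particles, and for fixed values of these it acts by the three-spin formulas.

\medskip
\textit{Step 1: irreducibility.} The blocks are irreducible and, by Lemma~\ref{lem:three}, inequivalent. So an invariant subspace is a sum of blocks. By Lemma~\ref{lem:mult}(b), $\Omega$ has a nonzero entry between any two consecutive blocks. Hence $W_J$ is irreducible.

If $W_J$ is a single non-exceptional block, then $\mathfrak s_J=\mathfrak{sl}(W_J)$ by induction. We leave this case aside in Steps 2 and 3.

\medskip
\textit{Step 2: one sector, $N=4$.} By Lemma~\ref{lem:mult}(b) some block has dimension at least two, so $\mathfrak s_J$ contains an element of rank one. Suppose that $\mathfrak s_J\neq\mathfrak{sl}(W_J)$. By Cartan's theorem, $\mathfrak s_J=\mathfrak{sp}(W_J,\beta)$ and $\dim W_J\geq4$. We must show that the sector is exceptional; the converse was seen in Sect.~\ref{sec:exc}.

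Each edge coupling has a symmetric spectrum with increasing gaps. It therefore has at most two eigenvalues, with equal multiplicities, which are at least two. By Lemma~\ref{lem:mult}(a) all the values (\ref{eq:spec}) are present, so one end of the edge has spin $\hf$. The other end does not, since $K=0$ has multiplicity at most one in a product of three spins. All the operators $R_{ab}$ are thus defined and traceless on $W_J$, and they belong to $\mathfrak{sp}(W_J,\beta)$.

Invariance under $\mathfrak{sl}(W'_K)$ shows that a block of dimension two is $\beta$-orthogonal to all other blocks. Hence $\beta$ is nondegenerate on it. Three trees remain.

(i) \emph{A star with three leaves of spin $\hf$.} Here $\dim W_J\leq3$, a contradiction.

(ii) \emph{A star whose centre, vertex $3$, has spin $\hf$.} The basis of $W'_K$ is labelled by $p\in\{K\pm\hf\}\cap(j_1*j_2)$. Only $K=j_1+j_2+\hf$ and $K=|j_1-j_2|-\hf$ can give blocks of dimension one. On all other blocks $R_{13}$ and $R_{23}$ are traceless, and on the first of these two they both equal $1$.

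If either one-dimensional block occurred in $W_J$, the vanishing of the traces would force both to occur, with $R_{13}=R_{23}=-1$ on the second. There we would have $\Omega_{13}+\Omega_{23}=-(j_1+j_2+2)/2$. This is impossible, because $\mathbf S_3\cdot(\mathbf S_1+\mathbf S_2)\geq-(j_1+j_2+1)/2$.

So all blocks have dimension two. Take consecutive blocks $K-1$ and $K$. Let $v\in W'_{K-1}$ and $u\in W'_K$ be the basis vectors with $p=K-\hf$, and let $u'\in W'_K$ be the one with $p=K+\hf$. Then $R_{34}u'$ has no component in $W'_{K-1}$, and
$$
\beta(R_{34}v,u')+\beta(v,R_{34}u')=\langle u,R_{34}v\rangle\,\beta(u,u')\neq0 ,
$$
again a contradiction.

(iii) \emph{The chain $(\hf,j,\hf,j')$.} Use the basis of Sect.~\ref{sec:exc}. The vectors $v_1,v_4$ span the $\beta$-orthogonal complement of the block spanned by $v_2,v_3$, so $\beta(v_1,v_4)\neq0$. Invariance under $R_{34}$ gives $(x-x')\beta(v_1,v_4)=0$. Also $J>0$, since three values of $K$ are present. By (\ref{eq:xx}) the sector is exceptional.

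\medskip
\textit{Step 3: one sector, $N\geq5$.} If there are at least two blocks, one of them is non-exceptional and has dimension at least three. This follows from Lemma~\ref{lem:mult}(b) or, if an exceptional block is present, by taking its neighbour. Then $\mathfrak s_J$ contains an element of rank one and an element with spectrum $(1,1,-2,0,\ldots,0)$. Cartan's theorem gives $\mathfrak s_J=\mathfrak{sl}(W_J)$.

Suppose instead that $W_J$ is a single exceptional block $W'_K$. Then $N=5$. Since $W'_{K\pm1}\neq0$, we have $J*r=\{K\}$, so $J=0$ and $r=K$. The end spin $j'$ of the exceptional chain is then strictly larger than the other four spins, including the removed one.

If vertex $5$ is attached to that end, the combined spin of the two equals that of the other three particles, which takes the values $j-1,j,j+1$. So $\Omega$ has three eigenvalues with unequal gaps. As $\mathfrak{sp}(W'_K)$ contains elements of rank one, Cartan's theorem gives $\mathfrak s_0=\mathfrak{sl}(W_0)$.

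Otherwise the vertex of spin $j'$ is a leaf of $\Gamma$, and we remove it instead. Then $W_0$ is again a single block. It is not exceptional, because the removed spin is now the largest.

\medskip
\textit{Step 4: independence of the sectors.} Suppose that $J\neq J'$ are linked, with $J\neq0$. Neither is exceptional, because there is at most one exceptional sector and its algebra is not of type $\mathfrak{sl}$. By the previous steps, $W_J$ contains a non-exceptional block $W'_K$ of dimension at least two.

The algebra $\mathfrak{sl}(W'_K)$ acts nontrivially on $W_J$, hence on $W_{J'}$. So $K\in I_{J'}$, and in particular $K\neq0$. By Lemma~\ref{lem:mult}(a), applied with $Z=K*q$, the spin $p$ takes at least two values on $W'_K$. Thus the operator $E=c(K)+c(q)-c(p)$ is not scalar on $W'_K$. Choose $X\in\mathfrak{sl}(W'_K)$ with $\mathrm{Tr}(XE)\neq0$. By (\ref{eq:diag}),
$$
\mathrm{Tr}_{W_J}(X\Omega)=\frac{c(J)-c(K)-c(r)}{4c(K)}\,\mathrm{Tr}(XE),
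$$
and likewise for $J'$. Both maps (\ref{eq:link}) preserve the trace form, and $X$ is traceless, so the two traces agree. Hence $J=J'$, a contradiction.

The statement about groups follows by passing to compact real forms.
\end{proof}

The group $Sp(2)$ is transitive on the unit sphere of $\mathbb C^4$. So the exception disappears at the level of states.

\begin{corollary}
On any connected graph and for any positive spins, exchange alone steers a state of definite total spin and definite projection $\sum_aS_a^3$ to any other state with the same two quantum numbers.
\end{corollary}

As in Marin's work \cite{Marin}, the Lie algebra also governs the monodromy of the Knizhnik--Zamolodchikov equation $d\Psi=h\sum_{a<b}\Omega_{ab}\,d\log(z_a-z_b)\,\Psi$. For spin $\hf$ the following is known, in sharper forms \cite{Marin,Kup}.

\begin{corollary}
For any positive spins and all sufficiently small $h\in\mathbb C\setminus\mathbb Q$, the Zariski closure of the monodromy group of this equation contains $\prod_JSL(W_J)$.
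\end{corollary}

\begin{proof}
For small $h$, the monodromy around $z_a=z_b$ is $\exp(2\pi ih\,\Omega_{ab}(h))$, where $\Omega_{ab}(h)$ is conjugate to $\Omega_{ab}$ in $\prod GL(W_J)$ and tends to it as $h\to0$. The eigenvalues of $4\Omega_{ab}$ are integers and $h\notin\mathbb Q$, so the Lie algebra of the closure contains $\Omega_{ab}(h)$. By Theorem~\ref{th:exchange} for the complete graph, finitely many iterated commutators span $\bigoplus\mathfrak{sl}(W_J)$ at $h=0$. They continue to do so for small $h$.
\end{proof}

\section{Optimal control of spinning particles with unequal magnetic moments}\label{sec:cost}

We now fix $\Gamma$, moments $\mu_a$ that are not all equal, and $\Lambda\geq1$. The spins vary subject to $j_a\leq\Lambda k$, so $d$ is comparable to $k^N$. Constants never depend on the spins. Operators are measured in the operator norm.

Consider a family of unitaries depending on the spins and on some parameters. We say that it has \emph{price} $L$ if, for all $\epsilon,M>0$, each member is within $O(k^{-M})$, up to a phase, of the propagator of a control of length $O(Lk^\epsilon)$. The constants must be uniform in the parameters. We add \emph{continuously} if these propagators can be chosen continuous in the parameters. Inverses have the same price. Prices add over products of polynomially many factors taken from finitely many families.

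\subsection{Elementary operations}

Call $X$ \emph{regular} if it is skew-Hermitean and equals $k$ times a polynomial in the operators $S_a^i/k$, of bounded degree and with bounded coefficients. Regular operators have norm $O(k)$, and the commutation relations show that their commutators are regular. Let $\mathcal C$ be the class of regular $X$ for which $e^{tX}$, $|t|\leq1$, has price $1$ continuously. It contains $i\sum\mu_aS_a^l$ and $i\Omega_{ab}/k$ for $ab\in\Gamma$.

\begin{lemma}\label{lem:cheap}
The class $\mathcal C$ is closed under commutators and under linear combinations with bounded real coefficients, continuously in the coefficients. For all $a\neq b$ it contains $iS_a^l$, $i(S_a^3)^2/k$ and $iS_a^3S_b^3/k$.
\end{lemma}

\begin{proof}
Bounded multiples are immediate. Let $X_1,X_2\in\mathcal C$, and let $Z$ be $X_1+X_2$ or $[X_1,X_2]$. For every $m$ there is a finite product $w(t)$ of factors $\exp(\gamma t^sX_i)$, with $\gamma\in\mathbb R$ and $s\in\{1,2\}$, that equals $\exp(t^2Z)$ modulo $t^m$ as a formal series \cite{Suz,CW}.

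We estimate the error through commutators, as in \cite{CSTWZ}. The logarithmic derivative of $w(t)e^{-t^2Z}$ is a sum of monomials in $t$ times repeated conjugates of $X_1$, $X_2$ or $Z$. Expand each conjugation by Taylor's formula, starting from the innermost one. The terms of order below $t^{m-1}$ cancel, and all other terms are bounded by norms of regular operators. Hence $\|w(t)-e^{t^2Z}\|=O(kt^m)$, and
$$
e^{\tau Z}=w\big(\sqrt{\tau/n}\big)^n+O(kn^{1-m/2}),\qquad0\leq\tau\leq2 .
$$
Take $n=\lceil k^\epsilon\rceil$ and $m$ large, and write $e^{tZ}=e^{(t+1)Z}(e^Z)^{-1}$. This proves the first assertion.

In the rest of the proof we omit factors of $i$ and the normalizing powers of $k$. Note that $c(j_b)/k^2$ is bounded above and below. Commutators of the field operators give $\sum_a\mu_a^sS_a^l$ for every $s\geq1$. Choose an edge $ab$ with $0\neq\mu_a\neq\mu_b$. By interpolation we obtain the sum $G^l$ of the operators $S_e^l$ over the vertices $e$ with $\mu_e=\mu_a$. Now $[G^1,[G^2,\Omega_{ab}]]=-S_a^2S_b^1$, and similar commutators give all nine products $S_a^iS_b^l$.

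For operators $Y,Y'$ that do not act on particle $b$,
\begin{eqnarray}
\sum_l[YS_b^l,Y'S_b^l]=c(j_b)\,[Y,Y'],\label{eq:id1}\\
{}[YS_b^1,Y'S_b^2]=iYY'S_b^3\qquad\mbox{if }[Y,Y']=0 .\label{eq:id2}
\end{eqnarray}
The first identity gives the components of $\mathbf S_a$, and by symmetry those of $\mathbf S_b$. These play the role of $G^l$ on adjacent edges. We thus obtain all spin components, and all nine products on every edge.

On a path $a$--$b$--$e$, identity (\ref{eq:id2}) gives $S_a^iS_e^{i'}S_b^l$, and then (\ref{eq:id1}) gives all the products $S_a^iS_e^{i'}$. By induction we obtain these products for all pairs of particles. In the same way we get $(S_a^3)^2S_b^l$, then $[S_a^l,(S_a^3)^2]$, and finally
$$
\sum_l[S_a^l,[S_a^l,(S_a^3)^2]]=6(S_a^3)^2-2c(j_a).
$$
\end{proof}

\subsection{Selective rotations}

Let $|x\rangle$ be the joint eigenbasis of the operators $n_a=S_a^3+j_a$. We call their eigenvalues $x_a\in\{0,\ldots,2j_a\}$ \emph{levels}. The raising operator acts by
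\begin{equation}\label{eq:raise}
S_a^+|x\rangle=\sqrt{(x_a+1)(2j_a-x_a)}\;|x+e_a\rangle .
\end{equation}
The next lemma is the main estimate. It says that independent rotation angles can be imposed at essentially unit price each. The construction is a Fourier synthesis of the kind used in pulse design \cite{PK}. To obtain the sharp price, the error must be bounded by the supremum of a trigonometric polynomial rather than by the sum of the moduli of its coefficients.

\begin{lemma}\label{lem:sweep}
Let $a\in A\subset\{1,\ldots,N\}$. Let $\theta$ be a complex function of the levels $(x_b)_{b\in A}$, regarded as a diagonal operator, with $|\theta|\leq\eta/k$ and $1\leq\eta=O(k)$. Put $X=S_a^+\theta-(S_a^+\theta)^\dagger$. Then $e^X$ has price $\eta k^{|A|}$, continuously in $\theta$.
\end{lemma}

\begin{proof}
Let $\nu=2\max j_b+1$ and $Q=\nu^{|A|}$. Let $\gamma_b$, $b\in A$, be the numbers $2\pi/\nu,\ldots,2\pi/\nu^{|A|}$ in some order. Distinct configurations $(x_b)_{b\in A}$ give distinct points $\omega(x)=\sum_{b\in A}\gamma_bx_b$ of $[0,2\pi)$, all multiples of $2\pi/Q$. By Lemma~\ref{lem:cheap}, the operator
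$$
D=\exp i\Big(\hf\gamma_an_a(n_a-1)+n_a\sum_{b\in A\setminus\{a\}}\gamma_bn_b\Big)
$$
has price $1$. It satisfies $DS_a^+D^{-1}=S_a^+e^{i\omega}$.

Let $f(\omega)=\sum_{l=0}^{Q-1}f_le^{il\omega}$ take the value $\theta(x)$ at $\omega(x)$ and vanish at the unused nodes. Then $|f_l|\leq\eta/k$, and the Lebesgue bound for trigonometric interpolation gives $\|f\|_\infty\leq C\eta k^{-1}\log Q$. Put
$$
X_l=D^l(f_lS_a^+-\bar f_lS_a^-)D^{-l},\qquad F(\tau)=e^{\tau X_{Q-1}}\cdots e^{\tau X_0} .
$$
Then $\sum X_l=X$. For bounded real $\tau$, $F(\tau)$ has price $Q$ continuously, because the powers of $D$ between consecutive factors combine to $D^{-1}$.

The coefficient of $\tau^s$ in $F$ is
$$
\int_{0<t_1<\cdots<t_s<Q}X_{\lfloor t_s\rfloor}\cdots X_{\lfloor t_1\rfloor}\,dt .
$$
Splitting each factor into its raising and lowering parts gives $2^s$ weighted shifts. Each weight is a product of $s$ coefficients from (\ref{eq:raise}), each $O(k)$, times an integral $\int\prod_ig_i(\lfloor t_i\rfloor)\,dt$ over the same simplex. Here $g_i(l)$ is $f_le^{il\omega_i}$, for some $\omega_i$, or its complex conjugate. In particular $|\sum_lg_i(l)e^{ily}|\leq\|f\|_\infty$ for all real $y$.

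Fix the fractional parts of the $t_i$ and write $l_i=\lfloor t_i\rfloor$. Each condition $t_i<t_{i+1}$ says that $l_{i+1}-l_i$ lies in $\{0,\ldots,Q\}$ or in $\{1,\ldots,Q\}$. By the $L^1$ bound for the Dirichlet kernel, its indicator equals $\int h_i(y)e^{iy(l_{i+1}-l_i)}dy$ with $\|h_i\|_1\leq C\log Q$. After this substitution the sums over the $l_i$ factorize. The integral is therefore at most $(C\log Q)^{s-1}\|f\|_\infty^s$ in modulus. We conclude that the coefficient of $\tau^s$ has norm at most $\rho^s$, where
$$
\rho=C\eta\log^2Q .
$$
The same holds for $F(\tau)^{-1}=F(\bar\tau)^\dagger$.

Next we raise the order, following the method of \cite{Suz}. Put $F_1=F$ and
$$
F_{m+1}(\tau)=F_m(u\tau)^2F_m(v\tau)^{-1},\qquad2u-v=1,\quad v=2^{1/(m+1)}u .
$$
The leading errors cancel because $2u^{m+1}=v^{m+1}$. So $F_m(\tau)-e^{\tau X}$ vanishes to order $m+1$ at $\tau=0$. It is bounded by a constant depending only on $m$ on a disc of radius $c_m/\rho$. By Cauchy's estimates it is $O((\rho|\tau|)^{m+1})$ there. With $n=\lceil\rho k^\epsilon\rceil$ we get
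$$
\|F_m(1/n)^n-e^X\|=O(\rho k^{-m\epsilon}).
$$
This product contains $3^{m-1}n$ factors $F^{\pm1}$. Taking $m$ large proves the lemma.
\end{proof}

An \emph{equatorial rotation} of two basis vectors $u,v$ is an operator $\exp(\alpha|v\rangle\langle u|-\bar\alpha|u\rangle\langle v|)$ with $|\alpha|\leq\pi$. Every $g\in SU(2)$ is a product $g_1g_2g_1^{-1}$ of equatorial rotations: one carries the axis of $g$ to the equator along its meridian. This factorization is continuous on the nondiagonal elements.

We also need the parallel Givens factorization \cite{SK}. A matrix $U\in SU(n)$ is reduced to the identity by treating the columns $s=1,\ldots,n-1$ in turn. For $i=n-1,\ldots,s$, one applies to rows $i,i+1$ an element of $SU(2)$ that turns their entries $(y,z)$ in column $s$ into $(\sqrt{|y|^2+|z|^2},0)$. Performing this step at time $t=n-i+2(s-1)$ preserves the order of overlapping steps. The factorization has two properties.

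\begin{itemize}
\item[(G1)] It has $2n-3$ layers, each acting on disjoint pairs $(i,i+1)$. In layer $t$ only indices $i>|t-n+1|$ occur.
\item[(G2)] On the set where all lower left corner minors of $U$ are nonzero, the factors are nondiagonal and depend continuously on $U$.
\end{itemize}

For (G2) it suffices that $z\neq0$ at every step. In the first column this follows from $U_{n1}\neq0$. Once that column has been treated, the corner minor of $U$ on rows $i,\ldots,n$ is a positive multiple of the corner minor of the remaining matrix on rows $i+1,\ldots,n$. Induction completes the argument.

Finally, a \emph{selective gate} is defined as follows. Choose a particle and some disjoint pairs of its levels. To each pair apply an equatorial rotation that depends arbitrarily on the pair and on the levels of all the other particles.

\begin{lemma}\label{lem:selective}
Unitaries acting on a single particle have price $k^2$. Selective gates have price $d$, continuously in their rotation parameters.
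\end{lemma}

\begin{proof}
We may assume that $k$ is large. Let $E_-$ and $E_+$ be spanned by the lowest and the highest $\lfloor(2j_a+1)/4\rfloor$ levels of particle $a$, and call the other levels \emph{central}.

Given $U\in SU(V_{j_a})$, choose $U_1$ fixing $E_-$ pointwise such that $U_1UE_-\perp E_+$. Then choose $U_2$ fixing $E_+$ pointwise such that $U_2U_1U$ fixes $E_-$ pointwise. Both can be taken with determinant one. By the symmetry between the two ends, it is enough to treat a special unitary that fixes $E_+$ pointwise.

Apply (G1) on $E_+^\perp$. There the coefficient (\ref{eq:raise}) of the $i$th pair is at least a constant times $\sqrt{ik}$. So layer $t$ is a product of three operators as in Lemma~\ref{lem:sweep}, with $A=\{a\}$ and $\eta_t=C\sqrt{k/(1+|t-n+1|)}$. The total price is $\sum_t\eta_tk=O(k^2)$.

For a selective gate, divide the pairs into three groups, each of which fits in the central levels. A permutation of levels, of price $k^2\leq d$, takes the pairs of one group to pairs of adjacent central levels. There the coefficients (\ref{eq:raise}) are comparable to $k$, and Lemma~\ref{lem:sweep} applies with $A=\{1,\ldots,N\}$ and bounded $\eta$.
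\end{proof}

\subsection{The optimal cost of state transfers and gates}

Let $\mathcal J_{\rm state}$ be the supremum, over all pairs of pure states, of the least cost (\ref{eq:functional}) of steering the first exactly to the second in time $T$. Let $\mathcal J_{\rm gate}$ be the supremum, over all unitaries, of the least cost of producing that unitary exactly.

\begin{theorem}\label{th:cost}
Let $\Gamma$ be connected and let the moments $\mu_a$ not be all equal. Then every unitary is reachable up to a phase, for all spins. Moreover, for every $\Lambda\geq1$ and $\epsilon>0$ there is $k_0=k_0(\Gamma,\mu,\Lambda,\epsilon)$ such that, if $k\geq k_0$ and all $j_a\leq\Lambda k$,
$$
d^{\,2-\epsilon}\leq T\mathcal J_{\rm state}\leq d^{\,2+\epsilon},\qquad d^{\,4-\epsilon}\leq T\mathcal J_{\rm gate}\leq d^{\,4+\epsilon} .
$$
\end{theorem}

\begin{proof}
The commutator identities in Lemma~\ref{lem:cheap} hold for all spins. Hence $D$ is reachable, and the operators $X=\sum X_l$ of Lemma~\ref{lem:sweep} belong to the Lie algebra of the system, modulo scalars. Those with $\theta$ supported at one point generate $\mathfrak{su}(d)$. It remains to show that the worst-case lengths are $d^{1+o(1)}$ for states and $d^{2+o(1)}$ for gates.

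\medskip
\textit{Approximate upper bounds.} For states we use the halving scheme familiar from quantum circuits \cite{MVBS}. Given $\psi$, pair the levels of particle $1$. One selective gate empties the upper level of every pair, for every configuration of the other particles. Repeat with the remaining levels, and then with the other particles. After $O(\log k)$ selective gates the state is $|0\rangle$, so the whole operation has price $d$. If all coordinates of $\psi$ are nonzero, the amplitudes that are kept never vanish, and the rotations depend continuously on $\psi$.

For gates, order the basis so that consecutive vectors differ by one level of one particle, and apply (G1) with $n=d$. Sort the pairs in a layer by the particle involved and by the parity of the lower level. The layer is then a product of at most $6N$ selective gates. So arbitrary unitaries have price $d^2$, continuously on the set described in (G2).

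\medskip
\textit{Exact upper bounds.} By Brouwer's theorem, if a continuous map on a closed ball of radius $\delta$ in a finite-dimensional normed space moves each point by at most $\delta/2$, its image contains the concentric ball of radius $\delta/2$.

Let $\psi_0$ be the state with all coordinates $d^{-1/2}$. Consider the rays through $\psi_0+w$, where $w\perp\psi_0$ and $|w|\leq\hf d^{-1/2}$. None of their coordinates vanishes. They can therefore be prepared from $|0\rangle$ continuously in $w$, with length $O(dk^\epsilon)$ and error $O(k^{-M})$. Take $M>N/2$. By Brouwer's theorem, all these rays with $|w|\leq\frac14d^{-1/2}$ are reached exactly with that length. An arbitrary state can be driven into this smaller set by the approximate bound, and from there exactly to $|0\rangle$ by a reversed control. Any two states can then be joined through $|0\rangle$.

For gates, let $U_0\in SU(d)$ be an antidiagonal signed permutation matrix. Its lower left corner submatrices are unitary. So (G2) applies to $U_0e^Y$ for all $Y\in\mathfrak{su}(d)$ with $\|Y\|\leq\hf$. The traceless part of the logarithm is a chart around this ball, with a Lipschitz constant independent of $d$. By the same argument, all $U_0e^Y$ with $\|Y\|\leq\frac14$ are reached exactly with length $O(d^2k^\epsilon)$. Given $U$, take a propagator $V$ approximating $UU_0^{-1}$. Then $V^{-1}U$ lies in this set, and $U=V(V^{-1}U)$ is reached exactly.

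\medskip
\textit{Lower bounds.} Write (\ref{eq:control}) as $\dot U=\sum u_iX_iU$, with the $X_i$ regular. Consider a control of length at most $\delta=k^{-\epsilon}$. For any fixed $Y$,
$$
\frac{d}{dt}\,U^{-1}YU=\sum_iu_i\,U^{-1}[Y,X_i]\,U .
$$
Iterate this identity $m$ times, starting from $Y=S_a^l$. Up to an error $O(k\delta^m)$, the operator $U^{-1}S_a^lU$ is a linear combination of fixed operators of norm $O(k)$. The coefficients are the iterated integrals of $u$ of order less than $m$. Their number is independent of $k$, and they lie in $[-1,1]$.

Rounding these integrals to multiples of $\delta^m$ divides the controls into at most $k^{C}$ classes, with $C$ depending on $m$ and $\epsilon$. If $U$ and $U'$ come from the same class, then $V=U'U^{-1}$ satisfies $\|[V,S_a^l]\|=O(k\delta^m)$ for all $a$ and $l$. It follows that $\|gVg^{-1}-V\|=O(k\delta^m)$ for all $g\in SU(2)^N$. This group acts irreducibly on $\mathcal H$, so averaging over $g$ shows that $V$ is within $O(k\delta^m)$ of a phase.

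A control of length $\ell\leq d^2$ splits into at most $1+\ell k^\epsilon$ such pieces. For $m$ large, the accumulated error tends to zero as $k\to\infty$. So the propagators of all controls of length at most $\ell$ lie, up to phases, in
$$
\exp\big(C(1+\ell k^\epsilon)\log k\big)
$$
balls of radius $o(1)$. For a small fixed radius, at least $e^{c_0d}$ balls are needed to cover the space of pure states, and at least $e^{c_0d^2}$ to cover $PU(d)$, with an absolute constant $c_0>0$ \cite{Sz}. For large $k$ the worst-case lengths are therefore at least $dk^{-2\epsilon}$ and $d^2k^{-2\epsilon}$. Since $\epsilon$ is arbitrary and the least cost is $\ell^2/2T$, the theorem follows.
\end{proof}

For instance, for the two-particle system of \cite{DIRS} with $\mu_1\neq\mu_2$ and both spins equal to $j$, we obtain $T\mathcal J_{\rm state}=j^{4+o(1)}$ and $T\mathcal J_{\rm gate}=j^{8+o(1)}$.

\section{Conclusions}

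The reachable operations of quantum spinning particles under a uniform field and scalar couplings have been determined for all connected networks and all spins. With exchange alone, any two states with the same total spin and projection can be joined. For gates, apart from phases between sectors, there is a single further obstruction: a symplectic form on the four-site chains that satisfy (\ref{eq:exc}). Adding any edge to such a chain removes it.

When the moments are not all equal and the spins are large and comparable, the worst-case optimal length equals the number of parameters of the target, up to a factor $d^{o(1)}$. This holds although the number of controls stays fixed as the spins grow.

The cost theorem concerns a fixed network. It gives the exponents, and does not identify the subpolynomial factors or the extremals. The corresponding exponents for equal moments, where Theorem~\ref{th:exchange} describes the reachable targets, are not determined here.

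\end{document}
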